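# Data-Driven Scenario Trees for Smooth Markov Processes: Optimal Rates and the Price of Ignoring the Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Data-driven stochastic dual dynamic programming (SDDP) converts $N$ trajectories of a $p$-dimensional Markov process into a recombining scenario tree with Nadaraya-Watson weights, and its suboptimality decays as $N^{-2/(p+4)}$. We ask how accurate a tree can be when the densities have smoothness $s>2$. The usual estimators that attain the regression rate $N^{-s/(2s+p)}$ have negative weights and do not define a tree. We determine the optimal exponent for trees that are built without looking at the optimization problem. It equals $s/(2s+p)$ when $s\ge p/2$. For $2<s<p/2$, it takes the strictly smaller value $((p+2)s+2p)/(2p^2+10p+4s)$. The upper bound keeps the observed points as nodes and multiplies the Nadaraya-Watson weights by factors between $1/2$ and $3/2$, so SDDP applies unchanged. The lower bound covers trees of any size with arbitrary nodes, and it holds for the first-stage decision of a three-stage linear program. Trees that may inspect the problem attain the regression rate for every $s>2$. Problem-driven scenario generation therefore saves a polynomial factor in the worst-case amount of data when $2<s<p/2$.

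**Keywords** multistage stochastic linear program · scenario tree · stochastic dual dynamic programming · Nadaraya-Watson estimator · minimax rate · Markov dependence

## 1 Introduction

A multistage stochastic linear programming (MSLP) problem with Markovian parameters is commonly solved in two steps. The data process is replaced with a recombining scenario tree, and the resulting finite problem is passed to stochastic dual dynamic programming (SDDP) [11,14]. Park, Jia and Hanasusanto [13] carry out the first step using only $N$ historical trajectories. The observations serve as nodes, and Nadaraya-Watson (NW) kernel regression supplies the transition probabilities. For twice differentiable densities, they bound the suboptimality of the first-stage decision by $\widetilde O(T^{3/2}N^{-2/(p+4)})$, where $T$ is the horizon and $p$ is the dimension of the random parameters. Park and Hanasusanto [12] obtain the exponent $1/(p+2)$ under Lipschitz conditions, using two long trajectories.

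This tree has two useful properties. First, its weights are nonnegative, which keeps the cost-to-go functions convex and the SDDP cuts valid. Second, it is *distribution-driven*: it is built from the data alone and can be reused when the costs or constraints change. However, its rate does not improve when the densities have smoothness $s>2$. Local polynomial regression then estimates each conditional expectation at the rate $N^{-s/(2s+p)}$ [16,17], but it uses negative weights. For static problems with side information, Hong et al. [7] call this the convexity-efficiency dilemma. They prove that nonnegative weights depending only on the covariates incur a worst-case regret of order at least $N^{-4/(p+4)}$, however smooth the objective is.

There are two familiar alternatives. One is to estimate the conditional law and generate scenarios from the estimate [7,15]. Guarantees are then derived from a probability metric, such as the nested distance [2,15] or total variation. The latter yields $N^{-s/(2s+2p)}$, the rate for a function of $2p$ variables. Kunkel et al. [10] recover the regression rate under the energy score, but this score tests the estimate only against smooth functions. The other alternative is *problem-driven* scenario generation, which tailors the tree to the costs and constraints [5,6,9]. That literature seeks to represent a known distribution with few scenarios. To our knowledge, it has not been asked whether knowing the problem reduces the amount of *data* that a tree requires when its size is unrestricted.

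This paper shows that the optimal exponent for distribution-driven trees is

$$
\rho=\begin{cases}\dfrac{(p+2)s+2p}{2p^2+10p+4s}&\text{if }2<s<p/2,\\[2mm]\dfrac{s}{2s+p}&\text{if }s>2\text{ and }s\ge p/2.\end{cases}\tag{1.1}
$$

It always exceeds both $2/(p+4)$ and $s/(2s+2p)$. In the first regime, it falls short of the regression exponent by

$$
\frac{s}{2s+p}-\rho=\frac{p(s-2)(p-2s)}{(2s+p)(2p^2+10p+4s)}>0.\tag{1.2}
$$

Table 1 compares the approaches. Its example uses the dimension of the wind energy data in [13].

**Table 1** Comparison of estimators of a conditional expectation

| Approach | Nonnegative | Problem-independent | Exponent | $p=48,\ s=6$ |
|---|---|---|---|---|
| NW tree [13] | ✓ | ✓ | $2/(p+4)$ | 0.038 |
| Density estimate, total variation bound | ✓ | ✓ | $s/(2s+2p)$ | 0.056 |
| Local polynomials [16] | - | ✓ | $s/(2s+p)$ | 0.100 |
| This paper, distribution-driven | ✓ | ✓ | $\rho$ (optimal) | 0.077 |
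| This paper, problem-driven | ✓ | - | $s/(2s+p)$ | 0.100 |

Our contributions are the following.

1. We construct a distribution-driven recombining tree on the observed points. Its first-stage decision and its out-of-sample policy have suboptimality $\widetilde O(N^{-\rho})$, with polynomial dependence on the horizon and the state dimension.
2. We prove that no distribution-driven tree improves the exponent $\rho$, whatever its size and wherever its nodes lie.
3. We show that problem-driven weights attain $\widetilde O(N^{-s/(2s+p)})$. By (1.2), this separates the two kinds of scenario generation in sample complexity.

Several ingredients have precedents. Multiplicative bias correction appears in Jones et al. [8], and inversion by a Neumann series with independent samples appears in [1]. Our problem-driven weights are a minimum distance estimator in the spirit of [6,18], analyzed through likelihood ratio weights as in [3]. The lower bound starts from the classical hypercube of bumps [17]. Its use of a test function correlated with the unknown parameter resembles the tracing arguments of differential privacy [4].

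**Notation and terminology.** We write $[n]=\{1,\dots,n\}$ and $\Xi=[0,1]^p$. Bold letters denote linear programming data, $\|\cdot\|$ is the Euclidean norm, and $\mathbb 1$ is the zero-one indicator. For $m=\lceil s\rceil-1$, the norm $\|f\|_{C^s}$ is the maximum of the supremum norms of the partial derivatives of order at most $m$ and the $(s-m)$-Hölder seminorms of those of order $m$. Unless stated otherwise, the positive constants $c$, $C$ and $N_0$ depend only on $s$, $p$ and the constant $M$ below, and they may change between occurrences. The symbol $\widetilde O$ hides logarithmic factors.

We use Bernstein's inequality in the following form. The mean of $n$ i.i.d. variables that are bounded by $B$ and have second moment at most $v$ is within $C(\sqrt{v\ell/n}+B\ell/n)$ of its expectation with probability at least $1-2e^{-\ell}$.

## 2 Problem Statement

Consider an MSLP problem with $T\ge3$ stages, states $x_t\in\mathbb R^d$ and local variables $y_t$:

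$$
Q_t(x_{t-1},\xi_t)=\min_{(x_t,y_t)\in\mathcal X_t(x_{t-1},\xi_t)}\ \boldsymbol c_t(\xi_t)^\top(x_t,y_t)+\mathcal Q_{t+1}(x_t,\xi_t).\tag{2.1}
$$

The polyhedron $\mathcal X_t(x_{t-1},\xi_t)$ is described by $\boldsymbol A_t(\xi_t)(x_t,y_t)+\boldsymbol B_t(\xi_t)x_{t-1}\ge\boldsymbol b_t(\xi_t)$, and all data are affine in $\xi_t\in\Xi$. With $P_tg(\xi)=\mathbb E[g(\xi_{t+1})\mid\xi_t=\xi]$, the expected cost-to-go is $\mathcal Q_{t+1}(x,\cdot)=P_tQ_{t+1}(x,\cdot)$, and $\mathcal Q_{T+1}\equiv0$.

### 2.1 Assumptions

**(A1) Markovian Data.** The process $(\xi_t)$ is Markov, and $x_0$ and $\xi_1$ are deterministic. We observe $N\ge T$ i.i.d. trajectories $(\xi_t^i)_{t\in[T]}$, $i\in[N]$.

**(A2) Smoothness.** There are known $s>2$ and $M\ge2$ such that, for $2\le t<T$, the pair $(\xi_t,\xi_{t+1})$ has a density $f_t\ge1/M$ on $\Xi^2$ with $\|f_t\|_{C^s}\le M$.

**(A3) Relatively Complete Recourse.** There are compact convex sets $\mathcal S_t\subseteq[-1,1]^d$, with $\mathcal S_0=\{x_0\}$, that have the following property. For all $x_{t-1}\in\mathcal S_{t-1}$ and all $\xi_t$, the region $\mathcal X_t(x_{t-1},\xi_t)$ is nonempty and compact, and its states lie in $\mathcal S_t$.

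**(A4) Bounded and Lipschitz Cost-to-go.** For every choice of transition kernels, the functions $Q_t(\cdot,\xi_t)$, $t\ge2$, take values in $[-1,1]$ and are $L$-Lipschitz on $\mathcal S_{t-1}$ in the $\infty$-norm, where $L\ge1$.

The bound $1$ in (A4) is a normalization of the costs. As in [13], no regularity of $Q_t$ in $\xi_t$ is assumed.

### 2.2 Discretized Problem

A *distribution-driven scheme* is a measurable, possibly randomized, map from the trajectories to finite scenario trees with nodes in $\Xi$. It may use $(s,p,M,T,d,L)$. A *problem-driven scheme* may also use the data $(\boldsymbol c_t,\boldsymbol A_t,\boldsymbol B_t,\boldsymbol b_t)$. If $(\hat x_1,\hat y_1)$ is an optimal first-stage decision on the tree, its suboptimality is

$$
\Delta_1=\boldsymbol c_1^\top(\hat x_1,\hat y_1)+\mathcal Q_2(\hat x_1,\xi_1)-Q_1(x_0,\xi_1).
$$

The schemes that we construct have the recombining form used in [13]. They specify probability weights $\hat w_t^i(\xi)$ for every $\xi\in\Xi$ and replace $P_t$ in (2.1) with

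$$
\hat P_tg(\xi)=\sum_{i\in[N]}\hat w_t^i(\xi)\,g(\xi_{t+1}^i).
$$

This defines $\hat Q_t$ and $\hat{\mathcal Q}_{t+1}$ on all of $\Xi$. It also defines a policy, which takes a measurable minimizer of the approximate stage problem. Let $\Delta$ be the expected cost of this policy on a fresh trajectory minus $Q_1(x_0,\xi_1)$.

### 2.3 Out-of-Sample Performance Guarantees

**Theorem 1 (Distribution-Driven Upper Bound)** *Suppose that (A1)–(A4) hold and $N\ge N_0$. With probability at least $1-1/N$, the weights of Algorithm 1 satisfy*

$$
\Delta_1\le CT\epsilon_N\quad\text{and}\quad\Delta\le CT^2\epsilon_N,\qquad\text{where }\ \epsilon_N=\sqrt{d\log(LN)\log N}\;N^{-\rho}.
$$

**Theorem 2 (Distribution-Driven Lower Bound)** *Let $\underline\epsilon_N=N^{-\rho}$ if $s<p/2$, and $\underline\epsilon_N=(N\log N)^{-\rho}$ otherwise. Fix an integer $k\ge1$, on which the constants may also depend. For every $N\ge N_0$ and every distribution-driven scheme, there is an instance satisfying (A1)–(A4) with $T=3$, $d=2pk+1$ and $L=CN^{2/k}$ such that*

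$$
\mathbb P(\Delta_1\ge c\,\underline\epsilon_N)\ge c.
$$

The instance is fixed before the data are drawn. Since $L$ enters Theorem 1 through its logarithm, the two bounds agree up to logarithmic factors. The exponent cannot be improved by allowing a worse dependence on $d$ and $L$ either.

**Corollary 1** *For every $\rho'>\rho$, there are $d$ and $c'>0$ such that the following holds for all large $N$. Every distribution-driven scheme has $\mathbb P(\Delta_1\ge N^{-\rho'})\ge c'$ on some instance with $T=3$, $L=1$ and state dimension $d$.*

*Proof* Apply Theorem 2 with $2/k<\rho'-\rho$, and divide all costs by $CN^{2/k}$. ∎

**Theorem 3 (Problem-Driven Upper Bound)** *Suppose that (A1)–(A4) hold and $N\ge N_0$. With probability at least $1-1/N$, the problem-driven weights of Section 5 satisfy*

$$
\Delta_1\le CT\epsilon_N'\quad\text{and}\quad\Delta\le CT^2\epsilon_N',\qquad\text{where }\ \epsilon'_N=\left(\frac{Td\log(LN)}{N}\right)^{\frac{s}{2s+p}}.
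$$

For $2<s<p/2$, Corollary 1 and Theorem 3 give a polynomial separation with $T$, $d$ and $L$ all fixed. Both upper bounds use the next lemma, which is proved in Appendix A.

**Lemma 1 (Error Propagation)** *Let $\omega:\Xi\to[1,\infty)$ satisfy $P_t\omega\le C_0$ and $\hat P_t\omega\le C_0$ for all $t<T$. Set $\omega_1\equiv1$ and $\omega_t=\omega$ for $t\ge2$. Suppose that*

$$
|(\hat P_t-P_t)Q_{t+1}(x,\cdot)|\le\epsilon\,\omega_t\qquad\forall x\in\mathcal S_t,\ \forall t<T,\tag{2.2}
$$

*or that the same holds with $\hat Q_{t+1}$ in place of $Q_{t+1}$. Then $\Delta_1\le2C_0T\epsilon$ and $\Delta\le2C_0T^2\epsilon$.*

## 3 Distribution-Driven Scheme

At the first stage we use the weights $1/N$. Now fix $2\le t<T$, and write $f=f_t$ and $(\xi^i,\zeta^i)=(\xi^i_t,\xi^i_{t+1})$. Each query point is rounded to a nearest point of the grid $\Xi_N=\{0,1/N,\dots,1\}^p$, so it suffices to define the weights at $\xi\in\Xi_N$. Let $U_\sigma$ be the cube of side $\sigma$ inside $\Xi$ whose center is closest to $\xi$. These cubes contain $\xi$ and increase with $\sigma$. All bandwidths in this section are rounded down to reciprocals of integers.

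### 3.1 Pilot Estimates

Partition $\Xi$ into cubes $V$ of side $\sigma$. Let $(e_{V,\nu})_\nu$ be an orthonormal basis of the polynomials of degree at most $m$ in $L^2(U_\sigma\times V)$, extended by zero. A block $I$ of $n$ trajectories yields the *pilot estimate at scale $\sigma$*,

$$
\hat f=\frac1n\sum_{i\in I}\sum_{V,\nu}e_{V,\nu}(\xi^i,\zeta^i)\,e_{V,\nu}.
$$

The following standard bounds are proved in Appendix B.1.

**Lemma 2** *Let $\bar f=\mathbb E\hat f$, $\ell\ge1$ and $\Psi(z)=\sqrt z+z$.*

*(a) On $U_\sigma\times\Xi$, we have $|f-\bar f|\le C\sigma^s$ and $\|\nabla^2_\xi(f-\bar f)\|\le C\sigma^{s-2}$.*

*(b) With probability at least $1-C\sigma^{-p}e^{-\ell}$, we have $\sup|\hat f-\bar f|\le C\Psi(\ell/(n\sigma^{2p}))$.*

*(c) For each bounded Borel $g$, with probability at least $1-Ce^{-\ell}$,*

$$
\sup_{\xi'\in U_\sigma}\Big|\int(\hat f-\bar f)(\xi',\zeta)g(\zeta)\,\mathrm d\zeta\Big|\le C\,\Psi\big(\ell/(n\sigma^{p})\big)\sup|g|.
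$$

### 3.2 Corrected Weights

For a window $U_h$, define $\mathsf Au=h^{-p}\int_{U_h}u$ and $\mathsf Du=\mathsf Au-u(\xi)$. On functions of two arguments, these operators act on the first. The successors of the observations in $U_h$ have density proportional to $a=\mathsf Af$. The desired density is proportional to $f(\xi,\cdot)=a-D$, where $D=\mathsf Df$. Multiplying the NW weights by $1-D/a$ would therefore remove their bias.

We estimate $D$ with a pilot at a scale $H\ge h$. Three quantities govern the choice of $h$ and $H$. The remaining bias is of order $h^2H^{s-2}$, and the sampling error is of order $(Nh^p)^{-1/2}$. In addition, a single pilot observation changes a correction factor by up to a multiple of $h^2/(NH^{2p+2})$, which must be small to keep the weights positive. The last requirement binds when $s<p/2$. In that regime, set

$$
\Gamma=p^2+5p+2s,\qquad\alpha=\frac{p+3-s}{\Gamma},\qquad\beta=\frac{p+6}{2\Gamma}.
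$$

Direct calculation gives

$$
\begin{gathered}
\rho=2\alpha+(s-2)\beta=\frac{1-p\alpha}{2},\qquad 2p\beta-1=2(\alpha-\beta)=\frac{p-2s}{\Gamma}>0,\\
\frac{s}{2p}+\alpha-\rho=\frac{2s^2+ps+6p}{2p\Gamma}>0.
\end{gathered}\tag{3.1}
$$

We use the following bandwidths, the last two only when $s<p/2$:

$$
G=\max\Big\{N^{-\frac1{2s+p}},\Big(\frac{\log^3N}{N}\Big)^{\frac1{2p}}\Big\},\qquad h_*=N^{-\alpha},\qquad H_*=N^{-\beta}(\log N)^{\frac3{2p+2}}.
$$

**Algorithm 1:** Corrected NW weights at $\xi\in\Xi_N$

**Initialization:** Set $\kappa=1/(2M)$ and $J=\lceil\kappa^{-2}\log N\rceil$. Fix disjoint blocks $I_0,\dots,I_{J+1}\subseteq[N]$ of size $n=\lfloor N/(J+2)\rfloor$.

1. If $s<p/2$ and $\xi$ is at distance at least $h_*$ from the boundary of $\Xi$, set $(h,H)=(h_*,H_*)$ (the *fine case*). Otherwise, set $h=H=G$ (the *coarse case*).
2. For $j\in[J]$, set $\hat a_j=\mathsf A\hat f_j$, where $\hat f_j$ is the pilot from $I_j$ at scale $G$.
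3. Set $\hat r_0=0$ and $\hat r_j=\kappa+(1-\kappa\hat a_j)\hat r_{j-1}$ for $j\in[J]$.
4. Set $\hat D=\mathsf D\hat f_{J+1}$, where $\hat f_{J+1}$ is the pilot from $I_{J+1}$ at scale $H$.
5. Let $\hat R$ be $1-\hat D\hat r_J$, truncated to $[1/2,3/2]$.

**Output:** Probability weights $\hat w_t^i(\xi)\propto\mathbb 1\{i\in I_0,\ \xi^i\in U_h\}\,\hat R(\zeta^i)$, or uniform weights if all these numbers vanish.

For fixed $(s,p,M)$, the algorithm takes $\widetilde O(N)$ operations per node of the tree. Its output can be passed directly to the SDDP algorithm of [13].

### 3.3 Convergence

**Proposition 1 (Generalization Bound)** *For $N\ge N_0$ and $\xi\in\Xi_N$, there is an event $\mathcal E$ of probability at least $1-N^{-p-4}$ such that, for every Borel $g:\Xi\to[-1,1]$ and every $\ell\ge1$,*

$$
\mathbb P\Big(\mathcal E\cap\Big\{|\hat P_tg(\xi)-P_tg(\xi)|>C\Big(h^2H^{s-2}+\sqrt{\tfrac{\ell}{nh^p}}\Big)\Big\}\Big)\le CJe^{-\ell}.
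$$

Appendix B.2 contains the proof. In the fine case we have $NH^{2p}\to0$, so most cells of the pilot for $D$ contain no observation. This pilot is inaccurate pointwise, but its errors average out over the successors.

*Proof of Theorem 1* If $s<p/2$, let $\Xi^\partial$ be the set of points that are rounded into the coarse case, and let $\omega=1+h_*^{-1}\mathbb 1_{\Xi^\partial}$. Otherwise, let $\omega\equiv1$. We claim that, for $\ell\ge\log N$,

$$
h^2H^{s-2}+\sqrt{\ell/(nh^p)}\le C\sqrt{\ell\log N}\,N^{-\rho}\,\omega(\xi).\tag{3.2}
$$

Note that $n\ge cN/\log N$. For $s\ge p/2$, the claim follows from the definition of $G$. In the fine case, it follows from the first identity in (3.1). On $\Xi^\partial$, the left side is at most $C\sqrt{\ell\log N}\,N^{-s/(2p)}$, and the last inequality in (3.1) applies.

Take a $1/(LN)$-net of each $\mathcal S_t$ with at most $(3LN)^d$ points. Apply Proposition 1 with $\ell=Cd\log(LN)$ to $g=Q_{t+1}(x,\cdot)$, for every stage, grid point and net point. When $s<p/2$, also apply it with $\ell=C\log N$ to $g=\mathbb 1_{\Xi^\partial}$. At $t=1$, use Bernstein's inequality instead. The events $\mathcal E$ do not depend on $g$, and $T\le N$. Hence all these bounds hold simultaneously with probability at least $1-1/N$.

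By (A2), $P_tg$ is $C$-Lipschitz whenever $|g|\le1$. Passing from the grid and the nets to arbitrary points thus costs at most $C/N$. By (3.2), condition (2.2) holds with $\epsilon=C\epsilon_N$.

It remains to bound $P_t\omega$ and $\hat P_t\omega$ when $s<p/2$. The set $\Xi^\partial$ has volume at most $Ch_*$, so $P_t\mathbb 1_{\Xi^\partial}\le Ch_*$. Since $\rho>2\alpha$, inequality (3.2) gives

$$
\hat P_t\mathbb 1_{\Xi^\partial}\le Ch_*+C h_*^{-1}N^{-\rho}\log N\le Ch_*.
$$

Thus $P_t\omega\le C$ and $\hat P_t\omega\le C$, and Lemma 1 applies. ∎

## 4 Lower Bound for Distribution-Driven Schemes

We first construct a random payoff whose conditional mean is likely to be underestimated by any probability measure computed from the data. The construction is given in Appendix C.

**Proposition 2** *For $N\ge N_0$, there are a finite set $\Theta$, a prior on $\Theta$, densities $f_\theta$ satisfying (A2), and continuous functions $g_\theta:\Xi^2\to[-1,1]$ with the following properties.*

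*(a) Each $g_\theta$ is $N^{1/4}$-Lipschitz in its first argument in the $\infty$-norm.*

*(b) Draw $\theta$ from the prior and then $N$ i.i.d. pairs from $f_\theta$. Let $\bar g_\theta(\xi)$ be the conditional mean of $g_\theta(\xi,\zeta)$ given $\xi$ under $f_\theta$. With probability at least $1/2$, the data are such that, for every $\xi\in\Xi$ and every probability measure $\mu$ on $\Xi$,*

$$
\mathbb P\Big(\bar g_\theta(\xi)-\int g_\theta(\xi,\zeta)\,\mu(\mathrm d\zeta)\ge c_1\underline\epsilon_N\ \Big|\ \text{data}\Big)\ge c_1,
$$

*where $c_1>0$ depends only on $(s,p)$.*

To prove Theorem 2, we charge a small fee for the right to sell this payoff at its fair price. The right is worthless, but the tree recommends buying it.

*Proof of Theorem 2* Let the second-stage nodes of the tree have values $\hat\xi^j$, probabilities $w_j$ and successor distributions $\mu_j$. Put

$$
Z_j=\bar g_\theta(\hat\xi^j)-\int g_\theta(\hat\xi^j,\zeta)\,\mu_j(\mathrm d\zeta).
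$$

Condition on data satisfying Proposition 2(b) and on the internal randomness of the scheme. The tree is then fixed. The variable $\sum_jw_j\mathbb 1\{Z_j\ge c_1\underline\epsilon_N\}$ lies in $[0,1]$ and has conditional mean at least $c_1$. It is therefore at least $c_1/2$ with conditional probability at least $c_1/2$. Set $\tau=c_1^2\underline\epsilon_N/4$. Averaging over the prior, we find a fixed $\theta$ under which

$$
\mathbb P\Big(\sum_jw_j\max\{Z_j,0\}\ge2\tau\Big)\ge c_1/4.\tag{4.1}
$$

Let $(\xi_2,\xi_3)$ have density $f_\theta$, and write $g=g_\theta$ and $\bar g=\bar g_\theta$.

*Encoding the payoff.* Let $K=N^{1/k}$, and let $\Phi(\xi)\in[-1,1]^{2pk}$ list the cosines and sines of the coordinates of $\xi,K\xi,\dots,K^{k-1}\xi$. Then $pk-\Phi(\xi)^\top\Phi(\xi')$ is a sum of nonnegative terms $1-\cos z$. If $\|\xi-\xi'\|_\infty\ge1/N$, one of these terms has $|z|\in[1/K,1]$, so the sum is at least $1/(3K^2)$. Consider the expression

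$$
g(\xi',\zeta)-6K^2\big(pk-\Phi(\xi)^\top\Phi(\xi')\big).
$$

It equals $g(\xi,\zeta)$ at $\xi'=\xi$, and by Proposition 2(a) it is at most $g(\xi,\zeta)+N^{-3/4}$ for every $\xi'$. It is also linear in $(1,\Phi(\xi))\in[-1,1]^d$, with coefficients of size at most $CK^2$.

Restrict $\xi'$ to a sufficiently fine finite grid, and apply the Weierstrass theorem. We obtain a polynomial map $\Pi:\Xi\to[-1,1]^d$ and finitely many polynomial maps $v_l:\Xi\to\mathbb R^d$ with $\|v_l\|_1\le CK^2$, such that

$$
g'(\xi,\zeta)=\max_l v_l(\zeta)^\top\Pi(\xi)\qquad\text{satisfies}\qquad|g'-g|\le2N^{-3/4}.
$$

Choose also a polynomial $\pi:\Xi\to[-1,1]$ with $|\pi-\bar g|\le N^{-3/4}$.

*The instance.* The three stages are as follows.

1. Choose a scalar state $z_1\in[0,1]$, padded with zeros, at cost $\tau z_1$.
2. Choose $z_2\in[0,z_1]$ at cost $-\pi(\xi_2)z_2$, and set $x_2=z_2\Pi(\xi_2)$.
3. Choose $z_3\in[-2,2]$ at cost $z_3$, subject to $z_3\ge v_l(\xi_3)^\top x_2$ for all $l$. The final state is zero.

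Assumption (A3) holds with $\mathcal S_2=\{x\in[-1,1]^d:v_l(\zeta)^\top x\le2\ \ \forall l,\zeta\}$. The third-stage value is bounded by $2$, is $CK^2$-Lipschitz, and equals $z_2g'(\xi_2,\xi_3)$ at reachable states. For any successor distribution $\mu$, the second-stage value is

$$
z_1\min\Big\{0,\int g'(\xi_2,\zeta)\,\mu(\mathrm d\zeta)-\pi(\xi_2)\Big\}.\tag{4.2}
$$

Hence (A4) holds with $L=CN^{2/k}$ once all costs are divided by $3$.

The data are polynomial in $\xi_t$. To make them affine, build each product of a monomial and a decision variable one factor at a time, using local variables and equalities $y'=\xi_{t,i}\,y$. These variables are uniquely determined and bounded, so (A3) and (A4) are unaffected.

*The first-stage decision.* By (4.2), the true objective and the tree objective are both linear in $z_1$. Before scaling, the true slope is at least $\tau-3N^{-3/4}\ge\tau/2$. The scheme does not see the instance, so (4.1) remains valid. On that event, the slope on the tree is at most $\tau-2\tau+3N^{-3/4}<0$. The tree then selects $z_1=1$, and $\Delta_1\ge\tau/6$ after scaling. ∎

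*Remark 1* The hard instances have a random recourse matrix, which [13] allows, and their numbers of constraints and local variables grow with $N$. Our upper bounds do not depend on these numbers. Theorem 2 does not exclude faster rates for narrower classes, such as problems with fixed recourse. ∎

## 5 Problem-Driven Scheme

A scheme that knows the problem can estimate the relevant conditional expectations with signed weights and then reproduce those estimates with probability weights.

Assign to each transition its own group of $n=\lfloor N/T\rfloor$ trajectories, and proceed backward in $t$. The function $g_x=\hat Q_{t+1}(x,\cdot)$ is then independent of the group $I$ assigned to transition $t$. Let $\ell=Cd\log(LN)$. If $t=1$ or $\ell>n$, use uniform weights on $I$.

Otherwise, let $\sigma=(\ell/n)^{1/(2s+p)}$ and round the query to $\xi\in\Xi_N$. Let $\mathcal K$ be the kernel of the orthogonal projection onto the polynomials of degree at most $m$ in $L^2(U_\sigma)$, extended by zero. Define

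$$
\hat F(g)=\frac1n\sum_{i\in I}\mathcal K(\xi,\xi^i)\,g(\zeta^i).
$$

With $\mathcal N_t$ the net from the proof of Theorem 1, choose the minimum-norm solution of

$$
\min_{w\ge0,\ \sum_{i\in I}w^i=1}\ \ \max_{x\in\mathcal N_t}\Big|\hat F(1)\sum_{i\in I}w^ig_x(\zeta^i)-\hat F(g_x)\Big|.\tag{5.1}
$$

This is a linear program. Its size is exponential in $d$, and we use it only to establish the statistical rate.

*Proof of Theorem 3* If $\ell>n$, then $\epsilon_N'\ge c$, and Lemma 1 with $\epsilon=2$ suffices. Otherwise, let $F(g)=\int f(\xi,\zeta)g(\zeta)\,\mathrm d\zeta$, so that $P_tg(\xi)=F(g)/F(1)$ and $F(1)\ge1/M$.

For $|g|\le1$, the function $\xi'\mapsto\int f(\xi',\zeta)g(\zeta)\,\mathrm d\zeta$ has $C^s$ norm at most $M$. The argument of Lemma 2(a) thus bounds the bias of $\hat F(g)$ by $C\sigma^s$. The summands of $\hat F(g)$ are bounded by $C\sigma^{-p}\mathbb 1\{\xi^i\in U_\sigma\}$.

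Let $f_+\ge1/M$ be the marginal density of $\xi_{t+1}$. Condition on the later groups. By Bernstein's inequality and a union bound, with probability at least $1-1/(2N)$,

$$
|\hat F(g)-F(g)|\le C\epsilon'_N\qquad\text{and}\qquad\Big|\frac1n\sum_{i\in I}\frac{f(\xi,\zeta^i)}{f_+(\zeta^i)}g(\zeta^i)-F(g)\Big|\le C\epsilon'_N
$$

for all $2\le t<T$, all grid points, and all $g\in\{1\}\cup\{g_x:x\in\mathcal N_t\}$. It follows that the weights proportional to $f(\xi,\zeta^i)/f_+(\zeta^i)$ have objective value at most $C\epsilon_N'$ in (5.1). So does the minimizer, which gives $|\hat P_tg_x(\xi)-P_tg_x(\xi)|\le C\epsilon_N'$.

At $t=1$, Bernstein's inequality gives the same bound with probability at least $1-1/(2N)$. Extend the bounds to all $x$ and $\xi$ as before, and apply the second version of Lemma 1 with $\omega\equiv1$. ∎

## 6 Conclusion

The exponent $2/(p+4)$ of data-driven SDDP is not forced by the need for a scenario tree. For smoother processes, a bounded correction of the NW weights attains the exponent (1.1), and no tree built from the data alone does better in the worst case. When $2<s<p/2$, the regression rate can be reached only by giving up nonnegative weights or by consulting the optimization problem. These results concern rates, and we have not tested the scheme at practical sample sizes. Adaptation to unknown smoothness remains open, as do the optimal exponents for fixed recourse and for a fixed small pair $(d,L)$.

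## A Proofs in Section 2

*Proof of Lemma 1* Let $E_t(\xi)=\sup_{x\in\mathcal S_t}|\hat{\mathcal Q}_{t+1}(x,\xi)-\mathcal Q_{t+1}(x,\xi)|$, so that $E_T=0$. The true and approximate stage problems have the same feasible region, which gives $|\hat Q_t-Q_t|\le E_t$. We use the two decompositions

$$
\begin{aligned}
\hat P_t\hat Q_{t+1}-P_tQ_{t+1}&=(\hat P_t-P_t)Q_{t+1}+\hat P_t(\hat Q_{t+1}-Q_{t+1})\\&=(\hat P_t-P_t)\hat Q_{t+1}+P_t(\hat Q_{t+1}-Q_{t+1}).
\end{aligned}
$$

Under either hypothesis, backward induction yields $E_t\le\epsilon\,(\omega_t+C_0(T-1-t))$ for $t<T$.

A minimizer of the approximate stage problem is at most $2E_t(\xi_t)$-suboptimal in (2.1). At $t=1$, this bounds $\Delta_1$. By telescoping, $\Delta$ is the expected sum of these stagewise gaps along a fresh trajectory. Since $\mathbb E\,\omega_t(\xi_t)\le C_0$, each expected gap is at most $2C_0T\epsilon$. ∎

## B Proofs in Section 3

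### B.1 Proof of Lemma 2

By rescaling and the equivalence of norms in finite dimension, a polynomial $u$ of degree at most $m$ on a cube of side $\sigma$ satisfies

$$
\sup\|\nabla^2u\|\le C\sigma^{-2}\sup|u|.\tag{B.1}
$$

For the same reason, $|e_{V,\nu}|\le C\sigma^{-p}$. The orthogonal projection on each cell $U_\sigma\times V$ is therefore bounded in the supremum norm.

(a) Let $u$ be the Taylor polynomial of $f$ of degree $m$ at the center of a cell. Then $|f-u|\le C\sigma^s$ and $\|\nabla^2(f-u)\|\le C\sigma^{s-2}$ on the cell. The polynomial $\bar f-u$ is the projection of $f-u$, so $|\bar f-u|\le C\sigma^s$. Now apply (B.1) to $\bar f-u$.

(b) Each of the $C\sigma^{-p}$ coefficients of $\hat f$ is a mean of i.i.d. variables that are bounded by $C\sigma^{-p}$ and have second moment at most $M$. Apply Bernstein's inequality and a union bound, and multiply by $\sup|e_{V,\nu}|$.

(c) For fixed $\xi'$, the integral $\int\hat f(\xi',\zeta)g(\zeta)\,\mathrm d\zeta$ is a mean of i.i.d. variables bounded by $C\sigma^{-p}\mathbb 1\{\xi^i\in U_\sigma\}\sup|g|$. Bernstein's inequality gives the bound at $\xi'$. The deviation is a polynomial of degree at most $m$ in $\xi'$. Its supremum is thus at most $C$ times its maximum over a regular grid of $(m+1)^p$ points in $U_\sigma$. ∎

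### B.2 Proof of Proposition 1

We may assume that $\ell\le nh^p$, since the error never exceeds $2$. Write $\eta=h^2H^{s-2}+\sqrt{\ell/(nh^p)}$.

*Step 1: Deterministic bounds.* By (3.1) and the definition of $G$, in both cases and for large $N$,

$$
h\le H\le G,\qquad NG^{2p}\ge c\log^3N,\qquad NH^{2p+2}\ge c\,h^2\log^3N.\tag{B.2}
$$

In the fine case, $U_h$ is centered at $\xi$, so $|\mathsf Du|\le Ch^2\sup\|\nabla^2u\|$. In the coarse case, $h=H$ and $|\mathsf Du|\le2\sup|u|$. By (B.1) and Lemma 2(a), both cases give

$$
|\mathsf Du|\le C(h/H)^2\sup_{U_H}|u|\quad\text{if }\deg u\le m,\qquad|\mathbb E\hat D-D|\le Ch^2H^{s-2}.\tag{B.3}
$$

Moreover, $|D|\le CG$ and

$$
G^s\sup|D|\le Ch^2H^{s-2}.\tag{B.4}
$$

This is immediate in the coarse case. In the fine case, $|D|\le Ch^2$, and $G^s\le H^{s-2}$ because $s/(2p)>\rho-\alpha>(s-2)\beta$.

*Step 2: The truncation is inactive.* Let $\mathcal E$ be the event that Lemma 2(b) holds for all $J+1$ pilots with confidence parameter $(p+6)\log N$. Since $H^{-p}\le N$, its probability is at least $1-N^{-p-4}$. On $\mathcal E$, Lemma 2 and (B.2) give $\sup|\hat a_j-a|=o(1)$ uniformly in $j$. As $2\kappa\le a\le1/(2\kappa)$, we get $\kappa\le\hat a_j\le1/\kappa$. Induction then shows that $0\le\hat r_j\le1/\kappa$.

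Since $z\Psi(z')\le\Psi(zz')$ for $z\le1$, the bounds (B.2) and (B.3) imply

$$
|\hat D|\le CG+Ch^2H^{s-2}+C\,\Psi\Big(\frac{h^2\log^2N}{NH^{2p+2}}\Big)=o(1).
$$

Hence $\hat R=1-\hat D\hat r_J$ on $\mathcal E$.

*Step 3: The corrected density.* On $\mathcal E$, we have

$$
a\hat R-f(\xi,\cdot)=(D-\hat D)\,a\hat r_J+D\,(1-a\hat r_J).\tag{B.5}
$$

The pilot $\hat f_{J+1}$ is independent of $\hat r_J$. Apply Lemma 2(c) conditionally with the test function $a\hat r_Jg$, and use (B.3). On $\mathcal E$, and outside an event of probability $Ce^{-\ell}$,

$$
\Big|\int(D-\hat D)\,a\hat r_J\,g\Big|\le Ch^2H^{s-2}+C(h/H)^2\sqrt{\ell/(nH^p)}\le C\eta.
$$

For the second term in (B.5), the recursion gives $1-a\hat r_j=(1-\kappa a)(1-a\hat r_{j-1})+\kappa a\hat r_{j-1}(\hat a_j-a)$. Therefore,

$$
1-a\hat r_J=(1-\kappa a)^J+\kappa a\sum_{j\in[J]}(1-\kappa a)^{J-j}\,\hat r_{j-1}(\hat a_j-a).
$$

Here $0\le1-\kappa a\le1-\kappa^2$, so the first term is at most $1/N$. The pilot $\hat f_j$ is independent of $\hat r_{j-1}$. Apply Lemma 2(a) and, conditionally, Lemma 2(c) with the test function $Da(1-\kappa a)^{J-j}\hat r_{j-1}g$. Summing the geometric series and using (B.4), we obtain

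$$
\Big|\int D(1-a\hat r_J)\,g\Big|\le C\sup|D|\,\Big(\frac1N+G^s+\sqrt{\frac{\ell}{nG^p}}\Big)\le C\eta
$$

on $\mathcal E$, outside an event of probability $CJe^{-\ell}$.

*Step 4: Sampling the nodes.* Let

$$
S(g)=\frac1{nh^p}\sum_{i\in I_0}\mathbb 1\{\xi^i\in U_h\}\hat R(\zeta^i)g(\zeta^i),\qquad F(g)=\int f(\xi,\zeta)g(\zeta)\,\mathrm d\zeta.
$$

Given the other blocks, $S(g)$ has mean $\int a\hat Rg$. By Bernstein's inequality, it is within $C\eta$ of this mean with probability at least $1-2e^{-\ell}$. Together with Step 3, this gives $|S(g)-F(g)|\le C\eta$. The same argument applies to the constant function $1$.

Finally, $S(g)=S(1)\hat P_tg(\xi)$, even when the window is empty. Hence

$$
F(1)\big(\hat P_tg(\xi)-P_tg(\xi)\big)=\big(F(1)-S(1)\big)\hat P_tg(\xi)+S(g)-F(g).
$$

The claim follows from $F(1)\ge1/M$ and $|\hat P_tg|\le1$. ∎

## C Proofs in Section 4

Fix a smooth function $\phi:\mathbb R^p\to[0,1]$ with compact support in $(0,1)^p$ that equals one on $[1/4,3/4]^p$. For an integer vector $j$, consider the grid of cubes $H(l+j/2+[0,1)^p)$, $l\in\mathbb Z^p$. Let $u_j(\xi)\in[0,1)^p$ be the rescaled position of $\xi$ in its cube. For every $\xi$, at least one of the $2^p$ parity classes of $j$ has $\phi(u_j(\xi))=1$. These shifts prevent a tree from avoiding the perturbations through its choice of nodes.

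### C.1 Proof of Proposition 2 for $s<p/2$

*Step 1: Construction.* Let $1/H$ be an even integer nearest to $N^\beta$, and set

$$
\lambda=NH^{2p},\qquad\gamma^2=K_0\lambda,\qquad\delta=c_0H^s,\qquad\epsilon=\delta\gamma^2.
$$

We will choose $K_0$ large and then $c_0$ small. By (3.1),

$$
\lambda\sim N^{-2(\alpha-\beta)},\qquad\epsilon\sim c_0K_0N^{-\rho},\qquad N(\gamma H)^p\sim K_0^{p/2}N^{2\rho}.\tag{C.1}
$$

We have $\delta^2=o(\epsilon)$ because $s\beta>2(\alpha-\beta)$, and $H^{p}=o(\epsilon^2)$ because $p\beta>1/2>2\rho$.

For $j\in\{0,\dots,1/H-1\}^p$, let $V_j=H(j+[0,1)^p)$. The *cells* are the disjoint sets $H(l+j/2+[0,1)^p)\times V_j$ that meet $\Xi^2$. On each cell, with rescaled coordinates $(u,v)\in[0,1)^{2p}$, define the $\mathbb R^{p+2}$-valued functions

$$
\varphi=\phi(u)\phi(v)\,\big(1,\ u,\ \|u\|^2\big),\qquad\chi=\phi(u)\phi(v)\,\big(\gamma^2-\|u\|^2,\ 2u,\ -1\big).
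$$

Both are set to zero outside the cells. For two points in the same cell,

$$
\chi(\xi,\zeta)^\top\varphi(\xi',\zeta')=\phi(u)\phi(v)\phi(u')\phi(v')\,\big(\gamma^2-\|u-u'\|^2\big).\tag{C.2}
$$

The parameter $\theta$ assigns a vector $\theta_{\mathsf c}\in\{-1,1\}^{p+2}$ to each cell $\mathsf c$. On that cell, put

$$
F_\theta=1+\delta\,\theta_{\mathsf c}^\top\varphi,\qquad f_\theta=F_\theta\Big/\!\int_{\Xi^2}F_\theta,\qquad g_\theta=\theta_{\mathsf c}^\top\chi.
$$

The bumps have disjoint supports, so $\|F_\theta-1\|_{C^s}\le Cc_0$, and (A2) holds for small $c_0$. The function $g_\theta$ is bounded by $C$ and is $C/H$-Lipschitz. Since $\beta<\alpha<1/p\le1/5$, dividing $g_\theta$ by a constant gives the required range and property (a). We omit this scaling below.

*Step 2: The posterior.* Give $\theta$ a prior probability proportional to $(\int_{\Xi^2}F_\theta)^N$. The posterior is then proportional to $\prod_iF_\theta(\xi^i,\zeta^i)$, so the vectors $\theta_{\mathsf c}$ are independent given the data. Consider the following two properties of the data.

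(i) Every cell contains at most $m_0$ observations.

(ii) Every ball of radius $r\in\{\gamma H,\sqrt pH\}$ contains at most $C_1Nr^p$ of the points $\xi^i$.

Since $f_\theta\le2$, property (i) fails with probability at most $CH^{-2p}(2\lambda)^{m_0}$. This tends to zero for a suitable $m_0=m_0(s,p)$. For (ii), note that $Nr^p$ grows polynomially in $N$. Bernstein's inequality on a grid of cubes of side $r$ shows that (ii) holds with probability $1-o(1)$, where $C_1$ depends only on $p$.

Fix data satisfying (i) and (ii). All probabilities and expectations below refer to the posterior, and all error terms are uniform in the data, $\xi$ and $\mu$. By (i), the density of $\theta_{\mathsf c}$ relative to the uniform law is

$$
1+\delta\,\theta_{\mathsf c}^\top\sum_{i\in\mathsf c}\varphi(\xi^i,\zeta^i)+O(\delta^2),
$$

where the sum runs over the observations in $\mathsf c$. It follows that $\mathbb E[\theta_{\mathsf c}\theta_{\mathsf c}^\top]$ is the identity matrix up to $O(\delta)$. By (C.2), on the cell $\mathsf c$,

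$$
\mathbb E\,g_\theta(\xi,\zeta)=\delta\,\phi(u)\phi(v)\sum_{i\in\mathsf c}\phi(u^i)\phi(v^i)\big(\gamma^2-\|u-u^i\|^2\big)+O(\delta^2).\tag{C.3}
$$

Now fix $\xi$ and $\mu$. Write $u_j=u_j(\xi)$, and let $\mathsf c(j)$ be the cell containing $\{\xi\}\times V_j$.

*Step 3: The true conditional mean is large.* Let $X=\int g_\theta(\xi,\zeta)F_\theta(\xi,\zeta)\,\mathrm d\zeta$. Then

$$
\mathbb EX=\int\mathbb E\,g_\theta(\xi,\zeta)\,\mathrm d\zeta+\delta\int\chi(\xi,\zeta)^\top\varphi(\xi,\zeta)\,\mathrm d\zeta+O(\delta^2).
$$

Every observation in one of the cells $\mathsf c(j)$ has $\|\xi^i-\xi\|\le\sqrt pH$. By (ii) and (C.3), the first term is at least $-C_2\delta\lambda-O(\delta^2)$, where $C_2=C_1p^{1+p/2}$. By (C.2), the second term equals $\epsilon\int\phi(u)^2\phi(v)^2\,\mathrm d\zeta$. This is at least $4^{-p}\epsilon$, because $\phi(u_j)=1$ for at least a fraction $2^{-p}$ of the indices $j$.

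Choose $K_0=2\cdot4^pC_2$, so that $\mathbb EX\ge(4^{-p}/2-o(1))\epsilon$. The variable $X$ is a sum of $H^{-p}$ independent terms of size $O(H^p)$, so its variance is $O(H^p)=o(\epsilon^2)$. Since $\bar g_\theta(\xi)=X/(1+O(\delta))$, Chebyshev's inequality gives

$$
\mathbb P\big(\bar g_\theta(\xi)\ge4^{-p}\epsilon/3\big)=1-o(1).\tag{C.4}
$$

*Step 4: The mean under $\mu$ is small with constant probability.* We have

$$
Y:=\int g_\theta(\xi,\zeta)\,\mu(\mathrm d\zeta)=\sum_jq_j\,\theta_{\mathsf c(j)}^\top\big(\gamma^2-\|u_j\|^2,\ 2u_j,\ -1\big),
$$

where $q_j=\phi(u_j)\int_{V_j}\phi(v)\,\mathrm d\mu\ge0$ and $\sum_jq_j\le1$. Let $n_j$ count the observations in $\mathsf c(j)$ with $\|\xi^i-\xi\|\le\gamma H$. Only these observations contribute positively to (C.3). Because $\mu$ is nonnegative, we may discard the others. Using (i), (ii) and (C.1), we obtain

$$
\mathbb EY\le\epsilon\sum_jq_jn_j+O(\delta^2)\le\epsilon\|q\|\sqrt{m_0C_1N(\gamma H)^p}+o(\epsilon)\le C_3c_0\|q\|+o(\epsilon),\tag{C.5}
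$$

where $C_3$ does not depend on $c_0$. This is the step that fails for signed weights.

Let $W=Y-\mathbb EY$. The posterior density of each $\theta_{\mathsf c}$ is at least $1/2$, so the $j$th summand of $Y$ has variance at least $q_j^2/2$. That summand is also bounded by $Cq_j$. Independence gives $\mathbb EW^2\ge\|q\|^2/2$ and $\mathbb EW^4\le C\|q\|^4$. By Hölder's inequality, $\mathbb E\max\{-W,0\}=\mathbb E|W|/2\ge c\|q\|$. The Paley-Zygmund inequality now yields

$$
\mathbb P(W\le-c_2\|q\|)\ge c_2,
$$

where $c_2>0$ depends only on $p$. This also holds trivially when $q=0$.

Choose $c_0\le c_2/C_3$. By (C.5), $Y\le o(\epsilon)$ with probability at least $c_2$. Combining this with (C.4), we conclude that $\bar g_\theta(\xi)-Y\ge4^{-p}\epsilon/4$ with probability at least $c_2/2$. In view of (C.1), this proves (b). ∎

### C.2 Proof of Proposition 2 for $s\ge p/2$

Let $H=(N\log N)^{-1/(2s+p)}$ and $\delta=c_0H^s=c_0\underline\epsilon_N$. Use the cells

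$$
H(l+j/2+[0,1)^p)\times\tfrac12(j+[0,1)^p),\qquad l\in\mathbb Z^p,\ j\in\{0,1\}^p,
$$

that meet $\Xi^2$, with rescaled coordinates $(u,v)$. Let $\psi$ be a nonzero smooth function with compact support in $(0,1)^p$ such that $|\psi|\le1$ and $\int\psi=0$. The prior draws independent uniform signs $\theta_0$ and $(\theta_{\mathsf c})$. On the cell $\mathsf c$, put

$$
f_\theta=1+\delta\,\theta_{\mathsf c}\,\phi(u)\psi(v),\qquad g_\theta=\theta_0\,\psi(v),
$$

and extend both functions to $\Xi^2$ by continuity. Then (A2) holds for small $c_0$, and (a) holds because $g_\theta$ does not depend on $\xi$.

The signs remain independent under the posterior, and $\theta_0$ remains uniform. The posterior log-odds of $\theta_{\mathsf c}$ equal

$$
\sum_{i\in[N]}\mathbb 1\{(\xi^i,\zeta^i)\in\mathsf c\}\,\log\frac{1+\delta\phi(u^i)\psi(v^i)}{1-\delta\phi(u^i)\psi(v^i)}.
$$

Under each $f_\theta$, the summands are i.i.d. and bounded by $C\delta$. Their second moment is $O(\delta^2H^p)$, and so is their mean, because $\int\psi=0$. We have $N\delta^2H^p\le1/\log N$, and there are at most $CN$ cells. By Bernstein's inequality with $\ell=2\log N$, all log-odds are bounded by $C$ in absolute value with probability $1-o(1)$.

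Fix such data, and fix $\xi$ and $\mu$. Let $Z=\bar g_\theta(\xi)-\int g_\theta(\xi,\zeta)\,\mu(\mathrm d\zeta)$. With $u_j$ and $\mathsf c(j)$ as before,

$$
\theta_0Z=2^{-p}\delta\Big(\int\psi^2\Big)\sum_j\theta_{\mathsf c(j)}\,\phi(u_j)-\int\psi(v)\,\mathrm d\mu.
$$

Some $j$ has $\phi(u_j)=1$. Given all other signs, the right side takes two values that differ by $c\delta$, each with probability at least $c$. Hence $|Z|\ge c\delta$ with probability at least $c$. The right side is independent of $\theta_0$, so $Z$ is symmetric, and (b) follows. ∎
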